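\documentclass[pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Phase separation and the loss of robust rhythm on large Feldman--Del Negro networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Feldman--Del Negro model treats the preB\"otzinger complex as a network of $N$ excitatory firing-rate neurons with dendritic calcium adaptation. Simulations by Bibireata, Slepukhin and Levine indicate that its oscillations disappear on large directed Erd\H{o}s--R\'enyi networks, although they persist in mean-field theory. We prove this for oscillations of the population rate that are robust, meaning that they survive occasional voltage kicks whose small relative size and spacing do not depend on $N$. The control parameter is $\Gamma=\sqrt{Np(1-p)}\,\min(\Delta V_{\max}/g_V,\Delta C/g_C)$. Suppose that $\Gamma$ and $Np(1-p)$ diverge on networks obeying a degree and spectral condition, and add arbitrarily weak and rare random kicks. Then, from every initial state and for all but a vanishing fraction of the time, the neurons split into a resting and a saturated group, in proportions given by an explicit lever rule. At strong coupling and small calcium dispersion, by contrast, a Hopf condition guarantees a robust rhythm. At fixed $p$ and $C^*/g_C$ the robust oscillatory phase is therefore bounded. Under the Hopf condition, its largest network size is of order $(g_C/\Delta C)^2$.
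\end{abstract}

\maketitle

\section{Introduction}

Breathing in mammals is paced by the preB\"otzinger complex, a small circuit in the brainstem~\cite{Smith}. Feldman and Del Negro proposed that its rhythm is a collective effect~\cite{FDN}, and Schwab {\em et al.} studied this proposal in a firing-rate model~\cite{Schwab}. The neurons excite one another. The same input raises their dendritic calcium, which makes them insensitive and ends the burst. A new burst starts when the calcium has cleared.

Bibireata, Slepukhin and Levine~\cite{BSL} found numerically that on Erd\H{o}s--R\'enyi (ER) networks the oscillatory phase of this model is bounded in both network size and excitability. This is surprising, because adding inputs ought to make mean-field theory more accurate, and the mean-field oscillatory phase is unbounded. They attributed the failure to {\em activity phase separation}, a splitting of identical neurons into groups of high and low firing rate. They analyzed separated fixed points on all-to-all networks and for sharp sigmoids. It remained open whether separation must occur on a large network with smooth sigmoids, why it should end the rhythm, and at what size.

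Limit theorems for dynamics on ER graphs~\cite{DGL,CDG} do not address these questions. They scale each synapse as $1/K$, where $K$ is the mean in-degree, and conclude that mean-field theory is correct. For stronger synapses, van Vreeswijk and Sompolinsky~\cite{vVS} showed how strong feedback can pin the population rate, and identified the scale $1/\sqrt K$. Unequal in-degrees can disrupt that balanced state and silence many neurons~\cite{Landau,Pyle}. Rigorous results on balance have been obtained for other, stochastic, models~\cite{QT,MV}, and phase separation has recently been studied in feedback Ising networks~\cite{Poggialini}. The pinning found below is analogous to balance. The difference is that here the mean-field equations keep oscillating at arbitrarily strong coupling, and the network itself stops them.

In this manuscript we determine the long-time firing-rate distribution of large networks in the full model. We compare the spread of calcium across neurons with the calcium range over which one dendrite switches on, and call their ratio $\Gamma$. When $\Gamma$ diverges, arbitrarily weak and rare random kicks lead to phase separation from every initial state, and the population rate locks to an explicit constant. When the calcium spread is small and the coupling strong, the mean-field rhythm survives such kicks. Together these results show that the robust oscillatory phase is bounded, and they give its size. They also apply to regular expander graphs, so neither unequal degrees nor $k$-cores are needed for the effect. We make no claim about unperturbed cycles whose tolerance to kicks vanishes as $N$ grows.

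Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:sync} treats the synchronous regime, and section~\ref{sec:sep} proves phase separation. Section~\ref{sec:size} deduces the size of the oscillatory phase. Predictions and limitations are collected in section~\ref{sec:disc}, and the facts we need about graphs are in the appendix.

\section{The Feldman--Del Negro model}
\label{sec:model}

Neuron $i$ has somatic potential $V_i$ and dendritic calcium concentration $C_i$. Both are measured from rest and are initially nonnegative. Let $M_{ij}=1$ if $j$ synapses on $i$, and $M_{ij}=0$ otherwise. The equations are~\cite{Schwab,BSL}
\begin{align}
\frac{dV_i}{dt}&=-\frac{V_i}{\tau_V}+\Delta V_{\max}\,\sigma\Big(\frac{C^*-C_i}{g_C}\Big)\sum_jM_{ij}r(V_j),\\
\frac{dC_i}{dt}&=-\frac{C_i}{\tau_C}+\Delta C\sum_jM_{ij}r(V_j),
\end{align}
where $\sigma(x)=1/(1+e^{-x})$ and $r(V)=r_b+(r_m-r_b)\sigma((V-V^*)/g_V)$. All parameters are positive and $r_m>r_b$. We use units with $\tau_C=g_V=1$, and write $\lambda=\tau_C/\tau_V$ and $r_0=r(0)$. The function $r$ and the number $\lambda$ are fixed throughout. The other parameters may depend on $N$ in any way.

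For a network of connection density $p$, put
\[
K=Np,\qquad D=Np(1-p),\qquad h=\sqrt D/K,\qquad W=M/K .
\]
In the variables $c_i=C_i/(K\Delta C)$ and $u_i=\sum_jW_{ij}r(V_j)$, the model reads
\begin{equation}
\dot V_i=-\lambda V_i+G(c_i)u_i,\qquad \dot c_i=-c_i+u_i,\qquad G(c)=A\,\sigma(C^*/g_C-\beta c),
\label{eq:model}
\end{equation}
with $A=K\Delta V_{\max}/g_V$ and $\beta=K\Delta C/g_C$. The {\em mean-field equations} are Eq.~\eqref{eq:model} for a single neuron with $u=r(V)$. We set
\begin{equation}
B=\min(A,\beta),\qquad \Gamma=hB=\sqrt{Np(1-p)}\,\min\Big(\frac{\Delta V_{\max}}{g_V},\frac{\Delta C}{g_C}\Big).
\end{equation}
Let $H(c)=\int_c^\infty G$. The effective calcium threshold $\theta$ is defined by $H(\theta)=1$, which gives
\begin{equation}
\theta=\frac{C^*-g_C\ln(e^{\beta/A}-1)}{K\Delta C}.
\label{eq:theta}
\end{equation}
We write $\hat\theta$ for the point of $[r_0,r_m]$ nearest to $\theta$.

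Angle brackets denote averages over neurons, and $\|y\|^2=\langle y_i^2\rangle$. We write $\bar c=\langle c_i\rangle$ and $\bar u=\langle u_i\rangle$. Our observables are the population rate $R=\langle r(V_i)\rangle$, the number $n_h$ of neurons with $V_i>V^*$, and
\[
S=\langle\phi(V_i)\rangle,\qquad \phi(V)=V/(1+V)^2 .
\]
The quantity $S$ is small exactly when nearly all neurons fire at rates close to $r_0$ or to $r_m$. Finally, $\Av[f]=\limsup_{t\to\infty}t^{-1}\int_0^tf$, and the same symbol denotes the upper Ces\`aro limit of a sequence.

\subsection{Networks and perturbations}

Fix a constant $\Lambda$. We call a network {\em well mixed} if
\begin{equation}
\text{all in-degrees lie in }[K/2,2K],\qquad \|M-p\mathbf 1\mathbf 1^T\|_{\rm op}\le\Lambda\sqrt D .
\label{eq:mixed}
\end{equation}
Directed ER graphs with $D/\ln N\to\infty$ are well mixed with $\Lambda=6$, apart from a probability that is summable in $N$ (see the appendix).

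Let $T\ge1$ and $0<\eta\le\min(1,\lambda/2)$. An {\em $(\eta,T)$-perturbation} is a set of kicks, possibly empty, spaced at least $T$ apart. A kick multiplies each $V_i$ by a factor in $[e^{-\eta},e^\eta]$. Trajectories are taken right continuous. In the {\em random} perturbation, the kick times $t_1,t_2,\dots$ have independent gaps uniform on $[T,2T]$, starting from $t_0=0$. Its factors are $e^{\eta\xi}$, with an independent fair coin $\xi\in\{0,1\}$ for each neuron and each kick.

A network has an {\em $(\epsilon,\eta,T)$-robust rhythm} if there is an initial state such that, under every $(\eta,T)$-perturbation, $\Av[|R-x|]\ge\epsilon$ for every constant $x$. Here $\epsilon>0$. The definition allows any period, and it allows chaotic bursting.

\subsection{Dynamical phase diagram}

\begin{theorem}[Phase separation]
\label{thm:sep}
Consider well-mixed networks with $D\to\infty$ and $\Gamma\to\infty$ as $N\to\infty$. Fix any $\eta$ and $T$ as above. There are numbers $\epsilon_N\to0$ such that, for every initial state, almost surely under the random perturbation,
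\begin{equation}
\Av[S]+\Av\big[|R-\hat\theta|\big]+\Av\Big[\Big|\frac{n_h}{N}-\frac{\hat\theta-r_0}{r_m-r_0}\Big|\Big]\le\epsilon_N .
\label{eq:main}
\end{equation}
In particular, for each $\epsilon>0$, there is no $(\epsilon,\eta,T)$-robust rhythm when $N$ is large.
\end{theorem}

Time is sent to infinity before $N$. The limiting diagram has a quiescent phase ($\theta\le r_0$), a high-activity phase ($\theta\ge r_m$), and a coexistence region between them.

\begin{theorem}[Synchronous rhythm]
\label{thm:sync}
Fix $v>0$. For a well-mixed network put $\delta=\max(1/B,\ \beta h,\ |\theta-r(v)|)$.

(a) As $\delta\to0$, uniformly over initial states and $(\eta,1)$-perturbations,
\[
\limsup_{t\to\infty}\langle|r(V_i)-R|\rangle\le O(\eta)+o(1).
\]

(b) Suppose that
\begin{equation}
v\,r'(v)/r(v)>1+1/\lambda .
\label{eq:hopf}
\end{equation}
There are $\epsilon,\delta_0>0$, depending only on $r,\lambda,v,\Lambda$, such that the network has an $(\epsilon,\eta,1)$-robust rhythm whenever $\delta,\eta\le\delta_0$. The same holds for the mean-field equations, with $h=0$.
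\end{theorem}

Equation~\eqref{eq:hopf} is the Hopf condition: it says that the Jacobian at a mean-field fixed point of voltage $v$ has positive trace. For the parameters of Fig.~1A of Ref.~\cite{BSL} and $v=V^*$, it reads $1.31>1.02$. Moreover, $\Gamma=\beta h$ whenever $\Delta C/g_C\le\Delta V_{\max}/g_V$, which for those parameters means $\Delta V_{\max}\ge1/6$~mV. The two theorems then concern small and large values of the same number.

\begin{corollary}[Size of the oscillatory phase]
\label{cor}
Fix $p\in(0,1)$ and $C^*/g_C$, write $a=\Delta C/g_C$, and draw a directed ER graph for each $N$. Let $\mathcal O$ be the set of $(N,\Delta V_{\max})$ at which there is an $(\epsilon,\eta,T)$-robust rhythm.

(a) For fixed $a$, almost surely, $\mathcal O$ is bounded for all $\epsilon,\eta,T$.

\noindent Now assume that Eq.~\eqref{eq:hopf} holds for some $v$, and fix $T$ and sufficiently small $\epsilon,\eta$.

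(b) For fixed $a$, the corresponding set for the mean-field equations contains points with every sufficiently large $N$.

(c) There are $b_1,b_2>0$ such that, with probability tending to one as $a\to0$, the largest $N$ occurring in $\mathcal O$ lies between $b_1/a^2$ and $b_2/a^2$.
\end{corollary}

The kicks cannot simply be dropped from Theorem~\ref{thm:sep}. Paley tournaments are well mixed with $p=1/2$ and have equal in-degrees. On them the mean-field rhythm is an exact synchronous solution, however large $\Gamma$ is.

\subsection{Elementary bounds}

Constants in $O(\cdot)$ and $\lesssim$ do not depend on $N$, on time, or on the trajectory. Along a sequence of networks, ``most'' means all but a vanishing fraction. In both theorems $B\to\infty$ and $h\to0$.

Direct integration gives $G=-H'=A(1-e^{-\beta H/A})$. Hence
\begin{equation}
\tfrac12B\min(H,1)\le G\le\beta H,\qquad H(\theta+y)\le e^{-By/2},\qquad H(\theta-y)\ge1+\tfrac12By
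\label{eq:H}
\end{equation}
for $y\ge0$. Since $G$ decreases, $G(\theta+y)\le 2H(\theta+y/2)/y\to0$ for fixed $y>0$.

By Eq.~\eqref{eq:mixed},
\begin{equation}
r_0/2\le u_i\le2r_m,\qquad \|Wy-\langle y_i\rangle\|\le\Lambda h\|y\|,\qquad \|u-R\|\le\Lambda r_mh .
\label{eq:u}
\end{equation}
Therefore every trajectory enters and stays in the set
\[
\Omega=\{0\le c_i\le3r_m\text{ for all }i,\ \ \|c-\bar c\|\le2\Lambda r_mh\},
\]
by a time that depends only on the network parameters and the initial state. We work in $\Omega$ from now on. There $|\dot c_i|\le3r_m$. Integrating the equation for $c_i-\bar c$ over an interval $J$ of bounded length gives
\begin{equation}
\big\langle\sup\nolimits_J|c_i-\bar c|^2\big\rangle\lesssim h^2 .
\label{eq:spread}
\end{equation}

Let $P_i(s,t)$ be $e^{-\lambda(t-s)}$ times the product of the kick factors of neuron $i$ in $(s,t]$. Then
\begin{equation}
V_i(t)=P_i(0,t)V_i(0)+\int_0^tP_i(s,t)G(c_i)u_i\,ds,\qquad |\ln P_i(s,t)+\lambda(t-s)|\le\eta(1+t-s).
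\label{eq:duhamel}
\end{equation}
In particular $P_i(s,t)\lesssim e^{-\lambda(t-s)/2}$.

Low calcium forces high voltage. If $\theta\le3r_m$ and the trajectory has spent one unit of time in $\Omega$, then
\begin{equation}
V_i(t^\pm)\gtrsim\int_0^1G\big(c_i(t)+3r_ms\big)\,ds\ge\frac{H(c_i(t))-1}{3r_m}.
\label{eq:back}
\end{equation}
If all $c_i(0)\ge\theta$, the bound $V_i\gtrsim H(c_i)-1$ holds from time zero, because $|dH(c_i)/dt|\le3r_mG(c_i)$.

\section{Synchronous oscillations at small calcium dispersion}
\label{sec:sync}

Here we prove Theorem~\ref{thm:sync}. Limits refer to $\delta\to0$, and $\theta_0=r(v)$. The argument applies unchanged to the mean-field equations.

\subsection{Reduction to one neuron}

We first show that, after a transient,
\begin{equation}
H(\bar c)\le L,\qquad \int_t^{t+1}G(\bar c)\,ds\lesssim1,
\label{eq:drive}
\end{equation}
for a constant $L\ge1$. Put $3\kappa=r_m-\theta_0$. Both $\ln G$ and $\ln H$ are $\beta$-Lipschitz, and $\beta h\to0$.

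If $H(\bar c)\ge L$, then $H(c_i)\ge L/2$ for most $i$. For $L$ large, Eq.~\eqref{eq:back} gives $\bar u\ge\theta+2\kappa$. Since $\bar c\le\theta$, the mean calcium then rises at speed at least $2\kappa$. This proves the first bound.

For the second, suppose that $\int_t^{t'}G(\bar c)$ reaches a large constant $L'$ at some $t'<t+1$. By Eq.~\eqref{eq:spread}, most neurons have $G(c_i)\ge G(\bar c)/2$ on $[t,t+1]$, and hence $V_i\gtrsim L'$ on $[t',t+1]$. There $\bar u\ge\theta+2\kappa$, so $\bar c$ rises at speed at least $\kappa$ whenever it is below $\theta+\kappa$. The rest of the integral is thus at most $L/\kappa+G(\theta+\kappa)$.

Move the time origin past the transient, and define a reference voltage by
\[
\dot U=-\lambda U+G(\bar c)\bar u,\qquad U(0)=v .
\]
It is bounded, by Eq.~\eqref{eq:drive}. Given $t$, let $J_j=[t-j-1,t-j]\cap[0,t]$ and $w_{ij}=\sup_{J_j}|c_i-\bar c|$ for $0\le j\le t$. Equations~\eqref{eq:duhamel} and~\eqref{eq:drive} give
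\[
|V_i(t)-U(t)|\lesssim e^{-\lambda t/2}|V_i(0)-v|+\eta+\sum_je^{-\lambda j/2}\Big[e^{\beta w_{ij}}-1+\int_{J_j}G(\bar c)|u_i-\bar u|\,ds\Big].
\]
The integral terms have average $O(h)$ over neurons. By Eq.~\eqref{eq:spread} and Chebyshev's inequality, all but a fraction $O(\beta h)$ of the neurons satisfy $\beta w_{ij}\le(j+1)\sqrt{\beta h}$ for every $j$. For these neurons the remaining terms of the sum total $O(\sqrt{\beta h})$. Once the initial term has decayed,
\begin{equation}
\langle|r(V_i)-r(U)|\rangle\le O(\eta)+o(1).
\label{eq:sync}
\end{equation}
This proves part (a).

Now start in $\Omega$ with all $V_i=v$ and all $c_i$ equal and above $\theta$. Then Eqs.~\eqref{eq:drive} and~\eqref{eq:sync} hold for all $t\ge0$, and
\begin{equation}
\dot U=-\lambda U+G(\bar c)\,[r(U)+\zeta],\qquad \dot{\bar c}=-\bar c+r(U)+\zeta,\qquad |\zeta(t)|\le O(\eta)+o(1).
\label{eq:planar}
\end{equation}

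\subsection{The burst map}

Define
\[
\Phi(V)=\int_v^V\frac{r(y)-\theta_0}{r(y)}\,dy,\qquad \Psi(V)=\int_v^V\frac{r(y)-\theta_0}{y^{1+1/\lambda}}\,dy .
\]
Both functions decrease to zero on $(0,v]$ and increase afterwards. Also $\Psi(0^+)=\Phi(\infty)=\infty$ and $\Psi(\infty)<\infty$. The {\em silent flow}, Eq.~\eqref{eq:planar} with $G=\zeta=0$, conserves
\[
E=\lambda(\bar c-\theta_0)U^{-1/\lambda}+\Psi(U).
\]
For $E>0$, define $V_-<v<V_+$ and $E'$ by
\begin{equation}
\Psi(V_-)=E,\qquad \Phi(V_+)=\Phi(V_-),\qquad E'=\Psi(V_+).
\label{eq:map}
\end{equation}
We claim that $E\mapsto E'$ is the limiting return map to the section $U=v$, $\bar c>\theta_0$.

Take any sequence with $\delta,\eta\to0$, and passages through the section at which $E$ converges to a positive value. While $\bar c$ is a fixed distance above $\theta_0$, we have $G(\bar c)\to0$ and the solution follows the silent flow. So there are times $t_a$ at which $U\to V_-$, $\bar c\to\theta_0$ and $H(\bar c)\to0$. From Eq.~\eqref{eq:planar},
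\[
\frac{d}{dt}\big[H(\bar c)+\Phi(U)\big]=G(\bar c)\Big[\bar c-\theta_0-\frac{\theta_0\zeta}{r(U)}\Big]-\lambda U\Big[1-\frac{\theta_0}{r(U)}\Big].
\]
By Eq.~\eqref{eq:drive}, it follows that $H(\bar c)+\Phi(U)\to\Phi(V_-)$ on any interval $[t_a,t_a+o(1)]$.

Within a time $o(1)$ after $t_a$, the voltage $U$ must exceed $(V_-+v)/2$. Otherwise $\bar c$ would fall a fixed distance below $\theta_0$, contradicting $H(\bar c)\le L$. By Eqs.~\eqref{eq:H} and~\eqref{eq:drive}, the integral of $\min(H(\bar c),1)$ over a unit interval is $O(1/B)$. Within a further time $B^{-1/2}$ there is therefore a time $t_b$ with $H(\bar c(t_b))\to0$. Since $\dot U\ge-\lambda U$, the voltage cannot have returned to $V_-$, so $U(t_b)\to V_+$.

For a fixed time after $t_b$, the same inequality keeps $\dot{\bar c}$ above a positive constant. The input in this period is $O(H(\bar c(t_b)))=o(1)$. The solution therefore follows the silent flow from $(V_+,\theta_0)$ back to the section, which proves the claim.

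The map \eqref{eq:map} is continuous and increasing, with values below $E_2=\Psi(\infty)$. Moreover $\Phi'=m\Psi'$ with $m(y)=y^{1+1/\lambda}/r(y)$, and Eq.~\eqref{eq:hopf} says that $m'(v)<0$. For small $E$ this gives
\[
m(v)E<\Phi(V_-)=\Phi(V_+)<m(v)E'.
\]
Hence some interval $[E_1,E_2]$ with $E_1>0$ is mapped into its interior.

By the claim and compactness, for small $\delta$ and $\eta$ every passage with $E\in[E_1,E_2]$ is followed by a full cycle of bounded duration, ending in another such passage. In each cycle $R$ spends a fixed time above $\theta_0$ by a fixed margin, and likewise below. The synchronous state on the section with $E=E_1$ therefore gives a robust rhythm. This proves part (b).\qed

\section{Phase separation at large calcium dispersion}
\label{sec:sep}

A mean-field burst overshoots because all dendrites recover at once. When $\Gamma$ is large they recover one after another. The first neurons to recover reach a very high voltage, where they stay for a long time. We say that they {\em latch}. The proof of Theorem~\ref{thm:sep} shows that a kick to a population at intermediate voltages makes the next burst latch a positive fraction of the network, and that this can happen only rarely.

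If $\theta>3r_m$, then $G(c_i)\ge B/2$ for every neuron, all voltages diverge with $N$, and the theorem is immediate. We assume $\theta\le3r_m$. All kicks in this section are upward, so no firing rate can fall faster than $\lambda\sup_VVr'(V)$. Consequently there is a constant $L_1$ such that
\begin{equation}
\dot c_i(t')\ge\dot c_i(t)-L_1(t'-t)\qquad(t'\ge t).
\label{eq:convex}
\end{equation}
Put $\psi(V)=V/(1+V)$. Then $\phi=\psi(1-\psi)$, the rate $r$ is a Lipschitz function of $\psi$, and $Vr'(V)\lesssim\phi(V)$. For $0<\chi\le1$,
\begin{equation}
|\psi(\chi V)-\psi(\chi V')|\le\chi^{-1}|\psi(V)-\psi(V')|,\qquad \phi(\chi V)\ge\chi\phi(V).
\label{eq:psi}
\end{equation}

\subsection{Decay without input}

Let $V_i^0(t)=P_i(0,t)V_i(0)\le V_i(t)$ be the voltages with the input removed. Let $R^0=\langle r(V_i^0)\rangle$, and let $\gamma_N$ solve $\dot\gamma_N=-\gamma_N+R^0$ with $\gamma_N(0)=\bar c(0)$.

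\begin{lemma}
\label{lem:free}
All but a fraction $O(\sqrt h)$ of the neurons satisfy $c_i(t)\ge\gamma_N(t)-2\sqrt h$ for all $t\ge0$ simultaneously. If $\gamma_N\ge\theta+\epsilon$ on $[0,t_N]$, for fixed $\epsilon>0$ and arbitrary $t_N$, then $\sup_{[0,t_N]}(V_i-V_i^0)\to0$ for these neurons.
\end{lemma}

\begin{proof}
The downward variation of $r(V_i^0)$ on $[0,\infty)$ is $\lesssim\int_0^\infty\phi(V_i^0)\,dt$. This is $O(1)$, because $\phi(V)\le\min(V,1/V)$ and $P_i(s,t)\lesssim e^{-\lambda(t-s)/2}$. As $r$ is bounded, the total variation is also $O(1)$.

We can thus cut $[0,\infty)$ into $O(h^{-1/2})$ intervals, on each of which the oscillation of $r(V_i^0)$, averaged over $i$, is at most $\sqrt h$. Let $y_i$ be the infimum of $r(V_i^0)$ on one interval. By Eq.~\eqref{eq:u}, throughout this interval
\[
u_i\ge(Wy)_i\ge R^0-2\sqrt h,
\]
except on a fixed set of $O(hN)$ neurons. Discard these sets for all the intervals, and also the $O(hN)$ neurons with $c_i(0)<\bar c(0)-\sqrt h$. Integrating the calcium equation gives the first claim. For the second, Eq.~\eqref{eq:duhamel} gives $V_i-V_i^0\lesssim G(\theta+\epsilon/2)\to0$.
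\end{proof}

\subsection{The effect of one kick}

Consider a sequence of states at time $0^-$, each of which has spent a unit of time in $\Omega$. Suppose that $\theta\to\theta_\infty\in[-\infty,3r_m]$ and $\bar c\to\gamma_0$. Suppose also that the empirical law of the voltages tends to a law $\mu$ on $[0,\infty]$ with $\mu((0,\infty))>0$. We call the sequence {\em regular} if either $\gamma_0>\theta_\infty$, or
\begin{equation}
\gamma_0=\theta_\infty=\int r\,d\mu\qquad\text{and}\qquad Z:=\Big\langle\frac{\min(H(c_i),1)}{(1+V_i)^2}\Big\rangle\to0 .
\label{eq:regular}
\end{equation}

Apply one random kick at time $0$, and no later kick. Limits below are in probability over its coins. By the law of large numbers, $R^0$ converges locally uniformly to
\[
\rho(t)=\frac12\int\big[r(Ve^{-\lambda t})+r(Ve^{\eta-\lambda t})\big]\,d\mu(V).
\]
This function is strictly decreasing, and $\rho(0)>\int r\,d\mu$. Likewise $\gamma_N\to\gamma$, where $\dot\gamma=-\gamma+\rho$ and $\gamma(0)=\gamma_0$. For a regular sequence, the time
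\[
\tau=\inf\{t>0:\gamma(t)\le\theta_\infty\}
\]
lies in $(0,\infty]$. It is the time at which the next burst is due. Put $\ell=\Gamma^{1/5}$.

\begin{lemma}
\label{lem:latch}
For a regular sequence the following hold.

(i) For every $t<\tau$, $\ \sup_{[0,t]}\langle\psi(V_i)-\psi(V_i^0)\rangle\to0$.

(ii) If $\tau<\infty$, there is $f>0$ with this property. For every $t>\tau$, with probability tending to one, at least $fN$ neurons have $V_i(0^-)\le\ell$ and reach $\ell^2$ before time $t$.
\end{lemma}

\begin{proof}
(i) If $\gamma_0>\theta_\infty$, this follows from Lemma~\ref{lem:free}. In case \eqref{eq:regular}, $\dot c_i(0^+)\to\rho(0)-\theta_\infty>0$ for most $i$. By Eq.~\eqref{eq:convex}, $\dot c_i$ stays above a positive constant on a fixed interval $[0,s]$, so $\int_0^sG(c_i)\lesssim H(c_i(0))$. On $[s,t]$, Lemma~\ref{lem:free} gives $G(c_i)\to0$ for most $i$. Since $Z\to0$, most neurons have either $H(c_i(0))\to0$ or $V_i(0^-)\to\infty$. In both cases $\psi(V_i)-\psi(V_i^0)\to0$ uniformly on $[0,t]$.

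(ii) {\em Step 1: the start of the burst.} The derivative of $e^t(\gamma-\theta_\infty)$ is $e^t(\rho-\theta_\infty)$, and $\rho$ is strictly decreasing. Hence $4\kappa:=\theta_\infty-\rho(\tau)>0$. Let $t_*$ be the first time at which $R-R^0=\kappa$. By (i), $t_*\ge\tau-o(1)$ and $\bar c(\tau)\to\theta_\infty$.

Fix $s\in(0,t-\tau)$, and consider the event $t_*>\tau+s$. On it $R\le\theta_\infty-3\kappa+o(1)$ during $[\tau,\tau+s]$, so $\bar c(\tau+s)$ lies a fixed distance below $\theta$. By Eqs.~\eqref{eq:H} and~\eqref{eq:back}, most neurons then have $V_i\gtrsim B\gg\ell^2$. A fraction at least $\mu([0,\infty))-o(1)$ started below $\ell$, so the conclusion holds on this event.

As $s$ was arbitrary, it remains to treat the event $|t_*-\tau|\le s_N$, for some sequence $s_N\to0$. We work on this event from now on.

{\em Step 2: few neurons are at threshold.} Put $w=h\Gamma^{-1/2}$, so that $w=o(h)$ and $Bw=\Gamma^{1/2}$. We claim that the fraction $b$ of neurons with $|c_i(t_*)-\theta|<w$ tends to zero. Define
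\[
x_k=\int_0^\tau e^{-(\tau-s)}r(V_k^0(s))\,ds,\qquad c^0=e^{-\tau}c(0)+Wx .
\]
The true calcium vector is $c(t_*)=e^{-t_*}c(0)+Wx^*$, where $x^*$ is defined in the same way from $V_k$ and $t_*$. By (i), $\|x^*-x\|\to0$. Using Eq.~\eqref{eq:u} and $\|c(0)-\bar c(0)\|=O(h)$, we find that $c(t_*)-c^0$ differs from a constant vector by $o(h)$ in norm. For each fixed $\epsilon>0$, a fraction at least $b^2-o(1)$ of the pairs $(i,j)$ therefore satisfies $|c_i^0-c_j^0|\le\epsilon h$.

The advantage of $c^0$ is that it contains no feedback: $x_k$ depends only on the coin of neuron $k$. Choose constants $L,\alpha>0$ so that $F=\{k:1/L\le V_k(0^-)\le L\}$ has at least $\alpha N$ elements. For $k\in F$, the two values of $x_k$ differ by at least a constant $g>0$. Also,
\[
K(c_i^0-c_j^0)=\text{const}+\sum_k(M_{ik}-M_{jk})x_k .
\]
By Lemma~\ref{lem:rows} in the appendix, for most pairs at least $\alpha D$ indices $k\in F$ have $M_{ik}\ne M_{jk}$.

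We now use the Erd\H{o}s--Littlewood--Offord inequality~\cite{Erdos}. Suppose that $n$ independent variables each take two equally likely values at least $g$ apart. Then their sum lies in a given open interval of length $g$ with probability at most $n^{-1/2}$. Since $Kh=\sqrt D$, for most pairs
\[
\Pr\big(|c_i^0-c_j^0|\le\epsilon h\big)\lesssim\frac{1+\epsilon\sqrt D/g}{\sqrt{\alpha D}}=O(\epsilon)+o(1).
\]
Thus the expectation of $b^2$ on our event is $O(\epsilon)+o(1)$ for every $\epsilon$. This proves the claim.

{\em Step 3: the burst is carried by latched neurons.} We have $\bar c(t_*)\to\theta_\infty$ and $R(t_*)\to\theta_\infty-3\kappa$, so $\dot c_i(t_*)\le-2\kappa$ for most $i$. Fix $t'\in(0,\tau)$ with $\tau-t'<\kappa/(2L_1)$. By Eq.~\eqref{eq:convex}, these neurons have $\dot c_i\le-\kappa$ on $[t',t_*]$, and so
\[
\int_{t'}^{t_*}G(c_i)\,ds\le H(c_i(t_*))/\kappa .
\]
If $c_i(t_*)\ge\theta+w$, this tends to zero by Eq.~\eqref{eq:H}. By (i) at time $t'$ and Eq.~\eqref{eq:psi}, such neurons contribute $o(1)$ to $R(t_*)-R^0(t_*)=\kappa$. The neurons of Step 2 also contribute $o(1)$. So do those with $V_i(0^-)>\ell$, because for them $r(V_i^0(t_*))\to r_m$.

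Each neuron contributes at most $r_m/N$. Hence a fraction at least $\kappa/r_m-o(1)$ has both $V_i(0^-)\le\ell$ and $c_i(t_*)\le\theta-w$. By Eqs.~\eqref{eq:H} and~\eqref{eq:back}, these neurons have $V_i(t_*)\gtrsim\Gamma^{1/2}\gg\ell^2$.
\end{proof}

\subsection{Separation at long times}

We return to the full random perturbation. Write $V_{i,n}=V_i(t_n^-)$ and $S_n=S(t_n^-)$. Let $\chi_{i,n}$ be the factor that the leak and the kick apply to neuron $i$ between $t_n^-$ and $t_{n+1}^-$. It lies in $[q,e^{-\lambda/2}]$, where $q=e^{-2\lambda T}$. The effect of the input in this interval is measured by
\[
I_n=\langle\psi(V_{i,n+1})-\psi(\chi_{i,n}V_{i,n})\rangle\in[0,1].
\]
Let $X_n$ be the fraction of neurons that have $V_{i,n}\le\ell$ and reach $\ell^2$ during $[t_n,t_{n+1})$. Returning from $\ell^2$ to $\ell$ takes a time at least $\lambda^{-1}\ln\ell$. Hence, on every trajectory,
\begin{equation}
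\Av[X_n]\le2\lambda T/\ln\ell\to0 .
\label{eq:rare}
\end{equation}

\begin{lemma}
\label{lem:trade}
For each $\epsilon>0$ there is $L_\epsilon$ such that, for large $N$ and every initial state in $\Omega$,
\[
\E[S_1I_1]\le\epsilon+L_\epsilon\E[X_1].
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of initial states with $\E[S_1I_1]>\epsilon$ and $\E[X_1]\to0$. Run them without kicks on $[0,2T]$. Since $R$ can fall only at a bounded rate, Helly's selection theorem gives a subsequence along which $R\to R_\infty$ pointwise and $\theta\to\theta_\infty$. We may also assume that $\bar c$ converges uniformly to a Lipschitz function $c_\infty$, with $\dot c_\infty=R_\infty-c_\infty$ almost everywhere. The derivative of a Lipschitz function vanishes almost everywhere on a level set. Thus $R_\infty=\theta_\infty$ almost everywhere on $\{c_\infty=\theta_\infty\}$.

Next, integrate
\[
\frac{d}{dt}\psi(V_i)=-\lambda\phi(V_i)+\frac{G(c_i)u_i}{(1+V_i)^2}
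\]
and use Eq.~\eqref{eq:H}. This gives $\int_0^{2T}Z\,dt=O(1/B)$. Along a further subsequence, $Z(t)\to0$ and $\E[X_1\mid t_1=t]\to0$ for almost every $t\in[T,2T]$.

Fix $t$ outside these null sets. By dominated convergence, it suffices to show that $\E[S_1I_1\mid t_1=t]\to0$. We may check this along subsequences on which the empirical law of the $V_i(t^-)$ has a limit $\mu$.

If $\mu((0,\infty))=0$, then $S_1\to0$. Otherwise $Z(t)\to0$ excludes $c_\infty(t)<\theta_\infty$, since in that case most neurons would have $H(c_i)\ge1$. The states are therefore regular, and Lemma~\ref{lem:latch} applies. If $\tau<2T$, the next gap exceeds $(\tau+2T)/2$ with positive probability, independently of the coins. Part (ii) then contradicts $\E[X_1\mid t_1=t]\to0$. So $\tau\ge2T$, and part (i) gives $I_1\to0$ in probability.
\end{proof}

Apply Lemma~\ref{lem:trade} conditionally on the history up to $t_{n-1}$. The variable $S_nI_n-L_\epsilon X_n$ is bounded and is determined by time $t_{n+1}$. We use the strong law for bounded martingale differences, separately for even and odd $n$, together with Eq.~\eqref{eq:rare}. Almost surely,
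\begin{equation}
\Av[S_nI_n]\le o(1),
\label{eq:SI}
\end{equation}
with a deterministic bound that does not depend on the initial state.

Thus a population at intermediate voltages rarely receives input, and it must drain away. To make this precise, fix $\epsilon>0$ and an integer $m$. Put $\alpha=\epsilon q^m/2$ and $\nu=\alpha q^m/m$. Call $n$ {\em bad} if $S_nI_n>\alpha\nu$. By Eq.~\eqref{eq:SI}, the upper density of bad indices is $o(1)$.

Suppose that $S_n\ge\epsilon$ and that none of $n,\dots,n+m-1$ is bad. Evolve the voltages $V_{i,n}$ for $k$ intervals without input. Let $S^0_k$ be the resulting value of $S$, and let $d_k$ be the mean difference in $\psi$ from the true voltages. By Eq.~\eqref{eq:psi} and the geometric decay of the voltages,
\[
d_{k+1}\le I_{n+k}+d_k/q,\qquad |S_{n+k}-S_k^0|\le d_k,\qquad S_k^0\ge\epsilon q^k,\qquad \sum_kS_k^0\lesssim1 .
\]
We claim that $d_k\le k\nu q^{-k}\le\alpha$ for $k\le m$. Indeed, this bound at a step $k<m$ gives $S_{n+k}\ge\alpha$, hence $I_{n+k}\le\nu$, hence the bound at step $k+1$. The mean of $S_n,\dots,S_{n+m-1}$ is therefore at most $\epsilon+O(1/m)$.

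Cover the indices with $S_n\ge\epsilon$, from left to right, by disjoint blocks of length $m$ that start at such indices. The blocks containing a bad index have total density $o(1)$. So $\Av[S_n]\le\epsilon+O(1/m)+o(1)$, and since $\epsilon$ and $m$ are arbitrary, $\Av[S_n]\to0$.

For $t_n\le t<t_{n+1}$ we have $qV_{i,n}\le V_i(t)\le V_{i,n+1}/q$. Consequently
\[
\phi(V_i(t))\le q^{-2}\psi(V_{i,n+1})[1-\psi(V_{i,n})]\le q^{-2}\big\{\phi(V_{i,n})+[\psi(V_{i,n+1})-\psi(V_{i,n})]_+\big\}.
\]
The increases of $\psi(V_{i,n})$ add up to at most one more than its decreases. Each decrease is at most $\psi(V_{i,n})-\psi(qV_{i,n})\le\phi(V_{i,n})/q$. Hence
\begin{equation}
\Av[S]\lesssim\Av[S_n]\to0 .
\label{eq:S}
\end{equation}

\subsection{The lever rule}

The rate at which $R$ can fall is at most $\lambda\langle V_ir'(V_i)\rangle\lesssim S$. Since $R$ is bounded, its long-time total variation per unit time, $\mathcal V$, satisfies $\mathcal V\lesssim\Av[S]\to0$. Up to $O(h)$ and a transient, $\bar c$ is an exponential moving average of $R$. Therefore $\Av[|\bar c-R|]\le\mathcal V+O(h)$.

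Fix $\epsilon>0$. By Eqs.~\eqref{eq:H} and~\eqref{eq:back},
\begin{equation}
\bar c\le\theta-\epsilon\quad\text{implies}\quad R\ge r_m-o(1).
\label{eq:low}
\end{equation}
It follows that $(\hat\theta-R)_+\le\epsilon+|\bar c-R|+o(1)$, and so $\Av[(\hat\theta-R)_+]\to0$.

It remains to exclude rare bursts that latch too many neurons, which could produce a very slow oscillation.

\begin{lemma}
\label{lem:over}
For each $\epsilon>0$ there is $T_\epsilon$ such that the following hold for large $N$, after a unit of time in $\Omega$. If $R(s^-)\le\hat\theta+\epsilon$, and $R\ge\hat\theta+\epsilon$ on $[s,t]$ with $t-s\ge T_\epsilon$, then $R(t)\le\hat\theta+2\epsilon$. Moreover, $R$ cannot stay at or above $\hat\theta+\epsilon$ forever.
\end{lemma}

\begin{proof}
Take a sequence of counterexamples to the first claim, with $s=0$ and $t=t_N\to\infty$. Then $\hat\theta+2\epsilon<r_m$, so $\theta\le\hat\theta$. Equation~\eqref{eq:low} at time $0^-$ gives $\bar c(0)\ge\theta-o(1)$. Hence $\bar c(t)\ge\theta+\epsilon(1-e^{-t})-o(1)$ on $[0,1]$. By Eq.~\eqref{eq:spread}, most neurons receive vanishing input on $[s',1]$, for each fixed $s'>0$.

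If $\bar c(0)\ge\theta+\epsilon/2$, the same is true on $[0,1]$. If not, then $\dot c_i(0^+)\ge\epsilon/3$ for most $i$. In that case Eqs.~\eqref{eq:convex} and~\eqref{eq:back} give, for a small fixed $s'$,
\[
\int_0^{s'}G(c_i)\,dt\lesssim H(c_i(0))\lesssim1+V_i(0^-).
\]
Either way, $V_i(1)\lesssim1+V_i(0^-)$ for most $i$, with a constant depending on $\epsilon$.

Now apply Lemma~\ref{lem:free} from time $1$, when $\bar c\ge\theta+\epsilon/2$. Up to the first time at which $R^0\le\theta+\epsilon/2$, we have $\gamma_N\ge\theta+\epsilon/2$, and thus $R-R^0=o(1)$. Since $R\ge\theta+\epsilon$ on $[1,t_N]$, there is no such time in this interval. So $R(t_N)=R^0(t_N)+o(1)$.

Fix $L$. Apart from $o(N)$ exceptions, neurons with $V_i(0^-)\le L$ have $V_i^0(t_N)\to0$. Every other neuron has gained at most $r_m-r(L)$ in rate since time $0^-$. Letting $L\to\infty$ gives $R(t_N)\le R(0^-)+o(1)$, a contradiction.

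Finally, suppose that $R\ge\hat\theta+\epsilon$ forever. Then $\theta\le\hat\theta$, and $\bar c$ eventually exceeds $\theta+\epsilon/2$. The same use of Lemma~\ref{lem:free} gives $R-R^0=o(1)$ at all later times. This is impossible, because $R^0(t)\to r_0\le\hat\theta$ as $t\to\infty$.
\end{proof}

By Lemma~\ref{lem:over}, every sufficiently late time with $R>\hat\theta+2\epsilon$ lies within $T_\epsilon$ of the start of an excursion above $\hat\theta+\epsilon$. Each such excursion contributes at least $\epsilon$ to the variation of $R$. These times therefore have density at most $T_\epsilon\mathcal V/\epsilon\to0$, and $\Av[|R-\hat\theta|]\to0$.

Lastly, $|r(V)-r_0-(r_m-r_0)\mathbf 1_{V>V^*}|\lesssim\phi(V)$. With Eq.~\eqref{eq:S}, this bounds the third term of Eq.~\eqref{eq:main} and completes the proof of Theorem~\ref{thm:sep}.\qed

\section{The size of the oscillatory phase}
\label{sec:size}

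We now prove Corollary~\ref{cor}. Consider any sequence of well-mixed networks with $N\to\infty$ and $Na^2\to\infty$, and with arbitrary $\Delta V_{\max}$. If $A\ge\beta$, then $\Gamma=a\sqrt D\to\infty$ and Theorem~\ref{thm:sep} applies. If $A<\beta$, note that $\beta\to\infty$ and that $c_i\ge r_0/4$ at late times. Then
\[
G(c_i)\le\beta e^{C^*/g_C-\beta r_0/4}\to0,
\]
and all voltages become uniformly small. In both cases there is eventually no $(\epsilon,\eta,T)$-robust rhythm.

The probabilities that the ER graphs fail to be well mixed are summable in $N$. For fixed $a$, the Borel--Cantelli lemma thus shows that $N$ is almost surely bounded on $\mathcal O$. The upper bound in (c) follows too: if no $b_2$ worked for well-mixed graphs, we could extract a sequence of rhythmic networks of the kind just excluded.

For each of the finitely many remaining graphs in (a), the calcium is eventually bounded independently of $\Delta V_{\max}$. Without kicks, a neuron with at least one input then has $V_i\ge{\rm const}\times\Delta V_{\max}$ at late times, and a neuron with no input decays to rest. As $\Delta V_{\max}\to\infty$, the late-time range of $R$ shrinks to a point. This proves (a).

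For (b) and the lower bound in (c), choose the excitability so that $\theta=r(v)$, that is,
\begin{equation}
A=\beta\big/\ln\big(1+e^{C^*/g_C-\beta r(v)}\big).
\label{eq:band}
\end{equation}
For large $\beta$ we have $B=\beta$. At fixed $a$, $\beta=aNp\to\infty$, so Theorem~\ref{thm:sync} with $h=0$ gives (b). For (c), take $N=\lceil b_1/a^2\rceil$, with $b_1$ so small that $\beta h=a\sqrt D\le\delta_0$ for small $a$. Then $\beta\ge b_1p/a\to\infty$, and Theorem~\ref{thm:sync} gives a robust rhythm.\qed

\section{Discussion}
\label{sec:disc}

We have shown that, in the presence of weak random kicks, phase separation ends the rhythm of large well-mixed Feldman--Del Negro networks. This confirms the explanation proposed in Ref.~\cite{BSL}. The relative spread of calcium does vanish as $N$ grows, as mean-field theory assumes. But a dendrite responds to the absolute spread, which grows as $\Delta C\sqrt{Np(1-p)}$, on the fixed scale $g_C$. Any smooth sigmoid is therefore sharp on a sufficiently large network. The spread needs no variation in the number of inputs, since it is enough that different neurons listen to different partners.

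The results give three predictions for the model. First, in the coexistence region with $A\gg\beta$, the limiting active fraction in physical units is
\[
\frac{n_h}{N}\simeq\frac1{r_m-r_0}\left[\frac{C^*+g_C\ln\big(g_C\Delta V_{\max}/g_V\Delta C\big)}{Np\,\Delta C\,\tau_C}-r_0\right].
\]
This extends the count obtained in Ref.~\cite{BSL} for step-function neurons on an all-to-all network. It is logarithmic in the excitability and depends on the wiring only through $Np$. Effects of $k$-cores on the time-averaged rate must therefore vanish in this limit.

Second, the largest robustly rhythmic network has size of order $(g_C/\Delta C)^2$. Reducing the calcium entry per input should allow much larger networks to oscillate.

Third, the mean-field rescaling used in Ref.~\cite{BSL} cannot hold over an unlimited range. Multiplying $N$ by $s$ at fixed $p$, while dividing $\Delta C$ and $\Delta V_{\max}$ by $s$, preserves the mean-field equations but divides $\Gamma$ by $\sqrt s$.

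The results also have limits. With all cell parameters other than excitability fixed, Eq.~\eqref{eq:band} requires an excitability exponential in $N$. The same contrast between network and mean field occurs at fixed excitability if $C^*$ grows in proportion to $Np$, a case that both theorems cover. Latching uses the fact that the model has no reversal potential, and a conductance-based version may behave differently. We have classified states by the population rate rather than the mean voltage, which a few latched neurons can dominate. Finally, we have not treated $\Gamma$ of order one, or typical trajectories with no kicks at all, and our constants are not explicit enough to place the physiological network on one side of the transition.

\appendix

\section{Well-mixed networks}

Let $X$ be an $N\times N$ matrix with independent centered entries bounded by one, whose variances sum to at most $D$ in each row and column. Corollary 3.12 and Remark 3.13 of Ref.~\cite{BvH}, applied to the symmetric dilation of $X$, give
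\[
\Pr\big(\|X\|_{\rm op}>4\sqrt D+t\big)\le2Ne^{-c_0t^2}
\]
for a universal $c_0>0$. For an ER graph, take $X=M-\E M$ and $t=\sqrt D$. The missing self-connections change the norm by at most $p$. Chernoff's inequality bounds the probability of an in-degree outside $[K/2,2K]$ by $2Ne^{-c_1K}$, for some $c_1>0$. If $D/\ln N\to\infty$, Eq.~\eqref{eq:mixed} thus holds with $\Lambda=6$, apart from a probability summable in $N$.

\begin{lemma}
\label{lem:rows}
Consider well-mixed networks with $D\to\infty$, and sets $F$ of at least $\alpha N$ neurons, where $\alpha>0$ is fixed. For most pairs $(i,j)$, at least $\alpha D$ indices $k\in F$ satisfy $M_{ik}\ne M_{jk}$.
\end{lemma}

\begin{proof}
Let $Y$ consist of the columns of $M-p\mathbf 1\mathbf 1^T$ indexed by $F$, and let $Y_i$ be its rows. The number in question is the squared Euclidean distance $|Y_i-Y_j|^2$. Since $Y_{ik}^2=p(1-p)+(1-2p)Y_{ik}$,
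\[
|Y_i|^2=D|F|/N+(1-2p)(Y\mathbf 1)_i .
\]
By Eq.~\eqref{eq:mixed}, the mean square of $(Y\mathbf 1)_i$ is at most $\Lambda^2D$. So $|Y_i|^2=D|F|/N+o(D)$ for most $i$. Also
\[
\sum_{i,j}(Y_i\cdot Y_j)^2=\operatorname{tr}(YY^T)^2\le N\Lambda^4D^2,
\]
so $Y_i\cdot Y_j=o(D)$ for most pairs. Hence $|Y_i-Y_j|^2\ge2\alpha D-o(D)$ for most pairs.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Smith} J. C. Smith, H. H. Ellenberger, K. Ballanyi, D. W. Richter, and J. L. Feldman, Science {\bf 254}, 726 (1991).
\bibitem{FDN} J. L. Feldman and C. A. Del Negro, Nat. Rev. Neurosci. {\bf 7}, 232 (2006).
\bibitem{Schwab} D. J. Schwab, R. F. Bruinsma, J. L. Feldman, and A. J. Levine, Phys. Rev. E {\bf 82}, 051911 (2010); see also arXiv:0812.1248.
\bibitem{BSL} M. Bibireata, V. M. Slepukhin, and A. J. Levine, {\em Dynamical phase separation on rhythmogenic neuronal networks}, arXiv:2001.02868.
\bibitem{DGL} S. Delattre, G. Giacomin, and E. Lu\c{c}on, J. Stat. Phys. {\bf 165}, 785 (2016).
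\bibitem{CDG} F. Coppini, H. Dietert, and G. Giacomin, Stoch. Dyn. {\bf 20}, 2050010 (2020).
\bibitem{vVS} C. van Vreeswijk and H. Sompolinsky, Science {\bf 274}, 1724 (1996).
\bibitem{Landau} I. D. Landau, R. Egger, V. J. Dercksen, M. Oberlaender, and H. Sompolinsky, Neuron {\bf 92}, 1106 (2016).
\bibitem{Pyle} R. Pyle and R. Rosenbaum, Phys. Rev. E {\bf 93}, 040302 (2016).
\bibitem{QT} C. Qui\~ninao and J. Touboul, {\em Balanced dynamics in strongly coupled networks}, arXiv:2501.11769.
\bibitem{MV} J. MacLaurin and P. Vilanova, {\em The hydrodynamic limit of neural networks with balanced excitation and inhibition}, arXiv:2412.17273.
\bibitem{Poggialini} A. Poggialini, I. Topal, F. Lombardi, and D. De Martino, {\em Synchronization, kinematic waves and spike-phase-separation in feedback Ising neural networks on heterogeneous graphs}, arXiv:2607.28275.
\bibitem{Erdos} P. Erd\H{o}s, Bull. Amer. Math. Soc. {\bf 51}, 898 (1945).
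\bibitem{BvH} A. S. Bandeira and R. van Handel, Ann. Probab. {\bf 44}, 2479 (2016).
\end{thebibliography}

\end{document}
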